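# Crowd Sensing with Homogeneous Colluding Agents: A Short Proof and a Correction

Claude

*Autonomous unpublished manuscript*

## Abstract

In vehicular crowd sensing, a crowdsourcer with budget $B$ buys data over $N$ rounds from $M$ drivers who may collude. Xu, Mao, Cao, Noh and Shah (2018) proposed a mechanism for this problem. Their main theorem says that when all agents have the same threshold $T$, honest bidding has zero regret and is a perfect cooperative equilibrium. We give a short proof of this theorem for every budget at which it is true. As in the original proof, agents choose deterministic sequences of bids no smaller than $T$, and the honest bid is $\max\{T,B/(MN)\}$. The regret is always zero. The equilibrium claim fails exactly when $B/T$ is a non-integer between $(M-1)N+1$ and $MN$. For those budgets, both guarantees hold if the common bid is raised to $B/\lfloor B/T\rfloor$.

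## 1 Introduction

Mobile crowd sensing gathers measurements of a city from phones and vehicles that already move through it (Ganti et al., 2011). Each participant, or agent, has a private threshold below which she will not work. The crowdsourcer asks for bids and tries to buy as many tasks as its budget allows, while each agent tries to earn as much as she can.

Early incentive mechanisms for this problem treat the agents as acting alone (Yang et al., 2012; Zhao et al., 2014). Xu et al. (2018) allow them to collude. They introduce the In*sense*tive Mechanism and study it through the perfect cooperative equilibrium (PCE) of Rong and Halpern (2014). Their main result, Theorem 1 of their paper, states that with equal thresholds honest bidding is a PCE and has zero regret.

Theirs is the only proof we know of. It writes out each agent's honest payoff, proves a monotonicity lemma, and distinguishes three budget regimes. Within a regime it treats up to three classes of agents, describing for each how the others respond to a deviation.

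In this paper we give a simpler proof, which needs neither the payoff formulas nor a description of those responses. Suppose the budget is scarce. Every agent can secure her honest payoff on her own, and the honest payoffs leave less than the price of one task unspent. An inflated price would let the last agent secure one more task, and the budget cannot pay for it. This count replaces two of the three regimes with all their subcases. A short undercutting argument handles the third.

The count leaves one possibility open, namely that the last agent inflates the price herself. For certain budgets she can, so **the original theorem is false as stated**. For deterministic sequences of bids no smaller than the threshold, we determine those budgets exactly and prove the original statement for all others. At the exceptional budgets we prove both guarantees for a corrected bid.

Several ingredients are not ours. Xu et al. observe that an honest agent of high priority is safe against all bids, and they designed their mechanism so that a low-priority agent would want to defect. That a best-responding player earns at least what she can guarantee is a standard tool in commitment games; see, for example, Chen et al. (2022). Undercutting goes back to Bertrand (1883). Our proofs do not rely on any cited result.

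Section 2 sets up the model, Section 3 states the results, and Section 4 discusses the assumptions. Appendix A contains the whole proof of the main theorem. Appendix B treats the exceptional budgets.

## 2 Problem formulation

There are $M\ge2$ agents, $N\ge1$ rounds and a budget $B>0$. All agents have the same threshold $T\ge0$. In each round the agents bid, and the crowdsourcer offers a price to some of them. An agent accepts if and only if the price is at least $T$. She is then *hired* and performs one task. Throughout, a positive number divided by zero is $\infty$.

### 2.1 Objective of the crowdsourcer

A crowdsourcer who knew $T$ could buy
$$q:=\min\{MN,\lfloor B/T\rfloor\}$$
tasks and no more. The *regret* is $q$ minus the number of tasks actually bought.

### 2.2 Objective of agents

An agent's utility is her total payment. A *strategy* is a deterministic sequence of $N$ bids, each at least $T$. Xu et al. do not define the strategy sets formally. We follow their Section 2, where an agent chooses a sequence of bids and may overstate her threshold. Their proof also considers only overstatement.

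The *honest profile* is the one in which every agent always bids
$$\max\{T,\;B/(MN)\}.$$
For $B\le MNT$ this is the true threshold. For larger budgets it is the convention in Case 2 of the original proof, under which each honest agent earns $B/M$. The convention is needed there: the common bid $B/(MN)$ is a Nash equilibrium that pays everyone more than the common bid $T$, so the latter cannot be a PCE.

### 2.3 Equilibrium of colluding agents

We use the language of leadership games (von Stengel and Zamir, 2010). A profile is *led by agent $i$* if the strategy of every agent $j\ne i$ is a best response to the rest of the profile. The agents $j\neq i$ are the *followers*. The *best utility* $U_i^*$ is the supremum of $i$'s utility over the profiles she leads.

**Definition 1** (Rong and Halpern, 2014). A profile is a *perfect cooperative equilibrium* (PCE) if it gives every agent $i$ utility at least $U_i^*$.

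Xu et al. also let agents break ties in utility in favor of fewer tasks. This can only remove best responses, so it preserves our upper bounds on $U_i^*$. It does not affect the counterexamples in Theorem 2 either.

## 3 Main results

We first recall the mechanism and then state its guarantees.

### 3.1 In*sense*tive Mechanism

**Algorithm 1** (Xu et al., 2018). In each round $n=1,\dots,N$:

1. Collect the bids. An agent's *record* is the minimum of all bids she has made and all prices she has accepted so far.
2. Set the *allowance* $c_n$ to the unspent budget divided by $N-n+1$.
3. Set the *price* $R_n$ to the smaller of $c_n$ and the lowest record.
4. Rank the agents by increasing record, breaking ties in favor of the smaller index. Offer $R_n$ to the first $K_n:=\min\{M,\lfloor c_n/R_n\rfloor\}$ of them.

### 3.2 Optimality with homogeneous thresholds

Call the budget *exceptional* if $B/T$ is not an integer and
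$$(M-1)N+1<B/T<MN.$$

**Theorem 1.** *Let all agents have threshold $T$ and use deterministic sequences of bids no smaller than $T$. Under Algorithm 1, the honest profile has zero regret for every budget, and it is a PCE for every budget that is not exceptional.*

The proof is in Appendix A.

### 3.3 Exceptional budgets

The exception cannot be removed. Take $M=N=2$, $T=6$ and $B=21$. Honest bidding hires agent 1 twice and agent 2 once, so the utilities are $(12,6)$.

Now let agent 2 bid $7$ in both rounds. No price can exceed $7$, so agent 1 can earn at most $14$. She earns exactly that by also bidding $7$: the allowances are $10.5$ and $14$, so $K_1=1$ and $K_2=2$. The utilities are $(14,7)$. Hence $U_2^*\ge7>6$, and the honest profile is not a PCE.

The example remains valid if agents may also randomize, adapt to past play or underbid. It falls under Case 3 of the original proof, where the partly employed agent is deterred by a rival of larger index. When that agent is $M$, there is no such rival.

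The same failure occurs at every exceptional budget, and a higher common bid repairs it without losing any data.

**Theorem 2.** *In the setting of Theorem 1, let the budget be exceptional. Then the honest profile is not a PCE. The profile in which every agent always bids $B/q$ is a PCE and has zero regret.*

The proof is in Appendix B.

## 4 Discussion

In the model of Section 2, the mechanism has a zero-regret PCE at every budget, and honest bidding is one exactly when the budget is not exceptional. We close with two remarks on larger strategy sets.

*History-dependent bids.* For $B\le MNT$, the proof of Theorem 1 applies unchanged to deterministic strategies that depend on earlier rounds. For $B>MNT$, threats can break the conclusion. Take $M=2$, $N=4$, $T=1$ and $B=24$. Let agent 1 bid $6$ in round 1, and afterwards bid $3$ if she was paid $6$ in that round and $1$ otherwise. If agent 2 opens below $6$, she earns less than $6+3$. Otherwise she earns at most $9$, which she attains by always bidding $6$. Agent 1 then earns $15$, whereas her honest utility is $12$.

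*Randomized bids.* Theorem 1 does not extend to mixed strategies. Take $M=2$, $N=1$, $T=4$ and $B=6$. Let agent 2 bid $4$ with probability $1/4$ and $6$ otherwise. The best response of agent 1 is to bid $6$, which earns $4.5$ in expectation. Agent 2 then earns $1$ in expectation, whereas her honest utility is $0$.

## Appendix A: Proof of Theorem 1

A round spends at most its allowance. Hence total spending is at most $B$, and **allowances never decrease**.

Records are at least $T$, so the offers in round $n$ are accepted exactly when $c_n\ge T$. Call the first such round the *opening round*. Nothing is spent before it, so it does not depend on the bids. (If there is no such round, then $B<T$, so $q$ and all utilities are zero and the theorem is trivial.) From the opening round on, each round hires someone, whose record becomes the current price. Hence **prices never increase** from that round on.

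Fix a profile led by an agent $i$, with utilities $u_1,\dots,u_M$. For the PCE claim, we must show that $u_i$ is at most $i$'s honest utility.

### Case 1: $B\le MNT$

Rescale so that $T=1$. Then $q=\lfloor B\rfloor$.

*Regret.* Let $m=\lceil q/N\rceil\le M$, and consider honest play. Suppose $r$ rounds remain and the unspent budget has integer part $x\le mr$, as is true at the start. The next round hires $\lfloor x/r\rfloor\le m$ agents and leaves integer part
$$x-\lfloor x/r\rfloor=\lceil x(r-1)/r\rceil\le m(r-1).$$
By induction the integer part ends at $0$. So honest play buys $q$ tasks, at most $m$ per round, and has zero regret.

*Equilibrium.* Let $k_j$ be the number of rounds in which honest play hires agent $j$. This is her honest utility, and $\sum_jk_j=q$.

Suppose that $j$ *switches* to bidding $1$ from the opening round on. Whatever the others do, the price in those rounds is $1$, so the allowances and the numbers $K_n$ are those of honest play. Only agents of smaller index can be ranked ahead of her. She is therefore hired in every round in which honest play hires her. Since followers best respond,
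$$u_j\ge k_j\quad\text{for all }j\ne i,\qquad\text{while}\qquad\sum_{j=1}^M(u_j-k_j)\le B-q<1.\tag{1}$$

Assume that $u_i>k_i$. We show that $i=M$ and that the budget is exceptional.

By (1), $B$ is not an integer, so $B<MN$. Also by (1), $k_i<u_i<k_i+1$, so agent $i$ was paid some price above $1$. It follows that $k_i\ge1$. Since prices never increase, it also follows that every record in the opening round exceeds $1$.

The opening allowance is less than $M$. Indeed, if the opening round is round 1, it is $B/N<M$. Otherwise, with $r$ rounds remaining, the previous allowance was $B/(r+1)<1$, so $B/r<2\le M$.

Thus honest play does not hire agent $M$ in the opening round. By switching, however, she would be ranked first in that round, and so would earn at least $k_M+1$ in total. If she were a follower, the sum in (1) would be at least $1$. Hence $i=M$.

Finally, $k_M\ge1$ forces $m=M$, that is, $q\ge(M-1)N+1$. So the budget is exceptional.

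### Case 2: $B>MNT$

Honest play hires everyone in every round at price $B/(MN)$. It has zero regret and pays each agent $B/M$. For the PCE claim we use the following lemma.

**Lemma 1.** *Suppose $B\ge jNT$ and agent $j$ best responds in a profile with prices $R_1,\dots,R_N$. Then she earns $S:=R_1+\dots+R_N$.*

*Proof.* She earns at most $S$. The opening round is round 1, so $B/N\ge R_1\ge\dots\ge R_N\ge T$. Fix $\varepsilon>0$ and let her bid $y_n=\max\{T,R_n-n\varepsilon\}$ instead.

The $y_n$ are nonincreasing and at most $B/N$, and the other agents' bids up to round $n$ are at least $R_n\ge y_n$. By induction, the new price in round $n$ is $y_n$. If $y_n>T$, then $y_n$ is strictly below those bids and all earlier prices, so she is ranked first. If $y_n=T$, she is among the first $j$ agents, and $K_n\ge j$ because $c_n\ge B/N\ge jT$.

She is thus hired in every round and earns at least $S-N^2\varepsilon$. Let $\varepsilon\to0$. ∎

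By the lemma every follower earns $S$, and $u_i\le S$. Hence $Mu_i\le\sum_ju_j\le B$, so $u_i\le B/M$. This proves Theorem 1. ∎

## Appendix B: Proof of Theorem 2

Rescale so that $T=1$. Put $p=B/q>1$ and $k=q-(M-1)N$, so that $1\le k<N$.

Suppose everyone always bids $p$. Every allowance is at least $B/N>(M-1)p$, so each round has price $p$ and hires agents $1,\dots,M-1$. This run is honest play for the threshold $p$, so by Case 1 above it buys $q$ tasks. It therefore has zero regret, and the utilities are $(pN,\dots,pN,pk)$. The same reasoning with bid $1$ shows that the honest utilities are $(N,\dots,N,k)$.

*The honest profile is not a PCE.* While agent $M$ bids $p$, no price exceeds $p$. So nobody can earn more than $pN$, or earn $pN$ with fewer than $N$ tasks. The profile in which all bid $p$ is thus led by $M$, and $U_M^*\ge pk>k$.

*The common bid $p$ is a PCE.* Case 1 showed that a leader $i$ can exceed her honest utility only if $i=M$. Hence $U_i^*\le N\le pN$ for $i<M$.

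Now take any profile led by $M$, with prices summing to $S$. By Lemma 1, every follower earns $S$, and so is hired in every round. At most $q$ tasks are affordable, so $M$ is hired at most $k$ times.

She is hired exactly when $K_n=M$. Since allowances never decrease and prices never increase, $K_n$ never decreases (this is the monotonicity lemma of Xu et al.). She can therefore be hired only in the last $k$ rounds. These are the cheapest rounds, so $u_M\le(k/N)S$. Consequently
$$B\ \ge\ (M-1)S+u_M\ \ge\ \Big(\frac{(M-1)N}{k}+1\Big)u_M\ =\ \frac qk\,u_M.$$
Thus $U_M^*\le pk$, as required. ∎

## References

Bertrand, J. (1883). Théorie mathématique de la richesse sociale (review). *Journal des Savants*, 499–508.

Chen, Y., Deng, X., and Li, Y. (2022). Optimal private payoff manipulation against commitment in extensive-form games. arXiv:2206.13119.

Ganti, R. K., Ye, F., and Lei, H. (2011). Mobile crowdsensing: current state and future challenges. *IEEE Communications Magazine*, 49(11).

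Rong, N. and Halpern, J. Y. (2014). Cooperative equilibrium: A solution predicting cooperative play. arXiv:1412.6722.

von Stengel, B. and Zamir, S. (2010). Leadership games with convex strategy sets. *Games and Economic Behavior*, 69(2):446–457.

Xu, S., Mao, W., Cao, Y., Noh, H. Y., and Shah, N. B. (2018). An incentive mechanism for crowd sensing with colluding agents. arXiv:1809.05161.

Yang, D., Xue, G., Fang, X., and Tang, J. (2012). Crowdsourcing to smartphones: Incentive mechanism design for mobile phone sensing. In *MobiCom*, 173–184.

Zhao, D., Li, X.-Y., and Ma, H. (2014). How to crowdsource tasks truthfully without sacrificing utility: Online incentive mechanisms with budget constraint. In *INFOCOM*, 1213–1221.
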